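# Selling to a Searching Customer Without an Increasing Failure Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Xiao (2025) proved that a menu of American options is the optimal way to sell to a customer who privately searches for outside alternatives, provided that his valuation has an increasing failure rate. We study arbitrary valuation distributions. Option menus are optimal in every search environment if and only if the survival function of the valuation is log-concave above a monopoly price. Without this condition, a constant share of the optimal revenue can still be secured when recall is perfect, the outside alternatives have a log-concave distribution function, and the customer may leave the mechanism at any time. A single posted price then earns at least one fifth of the optimum, for every valuation distribution, horizon and search cost. For power-law alternatives the share is at least $1/(1+e)$. This constant is sharp already for uniform alternatives, and no menu of American options improves it. Without log-concavity of the alternatives, option menus can lose an unbounded factor.

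*Key words:* customer search; dynamic mechanism design; option contracts; posted prices; approximation

## 1. Introduction

A customer who is offered a product will often look at other offers before deciding. The seller can respond by charging a deposit for the right to buy later at a fixed strike price. Hu and Xiao (2025, Theorem 1) show that a menu of these American options is optimal among all dynamic mechanisms when the customer's valuation has an increasing failure rate (IFR).

The assumption is central to their argument. Their strike price is the inverse failure rate, and incentive compatibility requires it to fall with the valuation. Yet IFR excludes heavy tails, and it can fail when two customer segments are pooled. The usual relaxation of the seller's problem is then no longer tight. We ask how far option menus remain optimal, and what they guarantee when they are not.

Our first result replaces IFR by a necessary and sufficient condition. Option menus are optimal in every search environment exactly when the survival function is log-concave above a monopoly price (Theorem 1). Sufficiency is a modest extension of Hu and Xiao's theorem. Necessity shows that no weaker assumption on the valuation alone can give their conclusion.

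Our main result makes no assumption on the valuation (Theorem 2). Suppose that recall is perfect, the alternatives have a log-concave distribution function, and the customer can leave after any history. Then one posted price, which is an option with no deposit, earns at least one fifth of the revenue of any randomized dynamic mechanism. For power-law alternatives, including uniform ones, the factor improves to $1+e$, and to $e$ if search is free. Neither of these two factors can be improved, even by an arbitrary option menu. Without log-concavity, no constant factor is possible (Proposition 2).

## 2. Literature Review

The closest work is Hu and Xiao (2025), whose model we use. It extends the one-search model of Armstrong and Zhou (2016), where deposit contracts are optimal under a hazard rate condition. Lu and Wang (2021) study a related model of price search.

These models belong to the literature on sequential screening (Courty and Li 2000, Eső and Szentes 2007). Battaglini and Lamba (2019) show that the first-order approach to dynamic contracting can fail. Li and Shi (2025) characterize when randomization helps with finitely many ordered types, and Alaei et al. (2025) compute optimal deterministic refund menus. Simple contracts are known to be optimal under other hypotheses. Krähmer and Strausz (2015) and Bergemann et al. (2020) impose ex post participation, and Sanguanmoo (2027) uses a maxmin objective. Yang (2026) allows every type distribution but requires the dispersion of log values to rise with the type, whereas here it falls. We are not aware of an earlier constant-factor comparison with the optimal mechanism in the search model.

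Several of our tools are borrowed. The capped value of search comes from Weitzman (1979) and Kleinberg et al. (2016). Proposition 1(a) is the ironed bound of Mussa and Rosen (1978) and Myerson (1981). Monotonicity of strike prices is standard (see Alaei et al. 2025), and the link between log-concave demand and cost pass-through goes back to Bulow and Pfleiderer (1983). The factor $e$ between surplus and revenue for a single IFR distribution appears in Dhangwatnotai et al. (2015). Our examples ration low types, as do the optimal contracts of Bergemann et al. (2020).

## 3. Model

A seller (she) offers one product to a customer (he) with private valuation $u\sim F$. Here $F$ is any distribution on $[0,1]$ that is not concentrated at zero, and $\bar F(w)=\mathbb P(u\ge w)$.

In each period $t=1,\dots,T$ that he enters, the customer pays $s\ge0$ and privately draws $v_t\in[0,1]$. The draws are independent of one another and of $u$, with distribution function $G$. His outside option in period $t$ is worth $\omega_t(v_1,\dots,v_t)\in[0,1]$, with $\omega_0=0$. We call $(T,s,G,\omega)$ the *search environment*. *Perfect recall* means $\omega_t=m_t:=\max_{j\le t}v_j$, with $m_0=0$.

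### 3.1. Mechanisms

In each period $t=0,\dots,T$ the customer sends a message. The seller then replies, charges a payment and may deliver the product. She commits to a rule that may be random and may depend on the whole public history. Payments are bounded and may be negative.

The customer then stops, continues or leaves. If he stops, he consumes the outside option or the product, provided it has been delivered. If he leaves, he gives up the product, makes no further payments and finishes his search alone. One period-0 message declines the mechanism at no charge.

Ties are broken in the seller's favor. Message spaces are standard Borel and strategies are universally measurable, so backward induction is valid (Bertsekas and Shreve 1978).

Hu and Xiao impose participation in each period along truthful histories. We take the right to leave to be available after every history. This distinction matters only for the upper bounds in Theorem 2.

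An *American option* $(D,p)$ charges a deposit $D\ge0$ in period 0 for the right to buy at the strike price $p\ge0$ in any period. A *posted price* is a single option with $D=0$. Let
$$\Phi^{P}\le\Phi^{A}\le\Phi^*$$
be the suprema of revenue over posted prices, option menus and all mechanisms.

### 3.2. The Effective Outside Value

Let $\phi(z)$ be the amount by which the customer's optimal search payoff rises if he owns a product worth $z$. An option $(D,p)$ is therefore worth $\phi(u-p)-D$ to type $u$. Put $\check u=1$ if $s=0$, and $\check u=\min\{z\ge0:\mathbb E(v_1-z)^+\le s\}$ otherwise.

**Lemma 1.** *(a) There is a random variable $N\in[0,1]$ with $\phi(z)=\mathbb E(z-N)^+$ for all $z$. An optimal policy at $z$ consumes the product with a probability in $[\mathbb P(N<z),\mathbb P(N\le z)]$, and the upper end is attained.*

*(b) Under perfect recall, one can take $N=\check u\wedge m_T$.*

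In particular, a posted price $p$ collects $p\,\mathbb P(N\le u-p)$ from type $u$.

## 4. When Option Menus Are Optimal

We begin with two revenue upper bounds. Let $r(z)=\max_{p\ge0}p\bar F(z+p)$, the monopoly revenue against a known outside value $z$.

**Proposition 1.** *(a) In every search environment, $\Phi^*\le\mathbb E\,r(N)$.*

*(b) If $N$ takes finitely many values $z_1<\dots<z_l$, then*
$$\Phi^A\le\max_{1\ge P_1\ge\dots\ge P_l\ge0}\ \sum_i\mathbb P(N=z_i)\,P_i\bar F(z_i+P_i).$$

Thus an option menu acts like a price that falls as the outside value rises. The next theorem determines when this restriction costs nothing.

**Theorem 1.** *The following are equivalent.*

*(i) $\bar F$ is log-concave on $[u_M,1]$ for some maximizer $u_M$ of $u\bar F(u)$.*

*(ii) $\Phi^A=\Phi^*$ in every search environment.*

*(iii) $\Phi^A=\Phi^*$ in every search environment with $T=2$ and $s=0$.*

*Under (i), there is a nonincreasing choice $P(z)$ of prices attaining $r(z)$. The options with strike $P(z)$ and deposit $D(z)=\mathbb E(P(N)-P(z))^+$, for $z\in[0,1]$, earn $\Phi^*=\mathbb E\,r(N)$.*

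IFR means that $\bar F$ is log-concave on all of $[0,1]$. Condition (i) allows atoms, gaps and a falling failure rate below the monopoly price.

## 5. Arbitrary Valuation Distributions

We now drop every assumption on $F$.

**Theorem 2.** *Suppose that recall is perfect and $G$ is log-concave on $[0,1]$.*

*(a) For all $F$, $T$ and $s$, we have $\Phi^*\le5\Phi^P$. If $s=0$, then $\Phi^*\le4\Phi^P$.*

*(b) Let $G(v)=v^k$ with $k>0$, and put $C=(1+\frac1{kT})^{kT}<e$. For all $F$, $T$ and $s$, we have $\Phi^*\le(1+C)\Phi^P$. If $s=0$, then $\Phi^*\le C\Phi^P$.*

*(c) Let $G$ be uniform. Then*
$$\sup_{F,T,s}\frac{\Phi^*}{\Phi^A}=\sup_{F,T,s}\frac{\Phi^*}{\Phi^P}=1+e.$$
*With $s=0$ fixed, both suprema equal $e$.*

The upper bounds rest on deviations in which a customer both understates his valuation and invents a search history. If a mechanism collects much from one type, these deviations force the rents of higher types to grow. We convert that growth into a distribution of posted prices. Up to the constant, this random price collects as much as the mechanism from each type $u\le\check u$. Types above $\check u$ account for the extra unit in the factor.

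The hypotheses on the search environment cannot simply be removed.

**Proposition 2.** *Let $T=1$, $s=0$ and $\omega_1=v_1$. For every integer $K\ge3$, there are finitely supported $F$ and $G$ with $\Phi^*>(K/8)\,\Phi^A$.*

Any distribution on $[0,1]$ is the image of the uniform one under a nondecreasing map $\omega_1$. Hence no constant factor holds for general recall functions, even with uniform draws.

## 6. Conclusion

Option menus are optimal in all search environments exactly when demand is log-concave above a monopoly price. Under perfect recall with log-concave alternatives and a right to leave, a posted price secures a constant share of the optimum for any demand. Two questions remain open. The best factor over all log-concave $G$ lies between $1+e$ and $5$, and we have not determined it. We also do not know whether option menus have a constant guarantee under finite memory.

# Appendices

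## A. Proofs

For a given mechanism, $\pi(u)$ denotes the expected payment of type $u$, and $x(u)$ is his probability of consuming the product. His gain over searching alone is $W(u)\ge0$.

### Proof of Lemma 1

(a) The payoff of a policy is affine in $z$, with slope equal to its probability of consuming the product. So $\phi$ is convex, and the slope of an optimal policy is a subgradient. Also $\phi=0$ on $(-\infty,0]$, and $\phi$ has slope one on $[1,\infty)$. Hence its right derivative is the distribution function of some $N\in[0,1]$.

To attain this derivative, break ties in the Bellman equation toward the action whose value has the largest right derivative in $z$. Backward induction and dominated convergence show that this policy has slope $\phi'_+(z)$.

(b) Let $J_t(m)$ be the value of searching alone at the end of period $t$ with best alternative $m$. Put $N_t=\check u\wedge\max_{j>t}v_j$, with $N_T=0$. We claim that
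$$J_t(m)=\mathbb E[m\vee N_t].\tag{A.1}$$
This is clear for $t=T$. Assume it for $t+1$, so that continuing yields $\mathbb E[m\vee v_{t+1}\vee N_{t+1}]-s$. If $m\ge\check u$, this is at most $m$. If $\check u>0$ and $m\le\check u$, then $s=\mathbb E(v_{t+1}-\check u)^+$. In that case continuing yields $\mathbb E[m\vee N_t]\ge m$ and is optimal. This proves (A.1), and for $z\ge0$ we get $\phi(z)=J_0(z)-J_0(0)=\mathbb E(z-N_0)^+$. □

### Proof of Proposition 1

(a) Any type can copy another, so $W(u')\ge W(u)+x(u)(u'-u)$. Hence $x$ is nondecreasing and $W(u)=W(0)+\int_0^ux$. The owner of a product worth $z$ can simulate the mechanism and follow the search policy of type $u$. Therefore
$$\pi(u)+W(u)\le\phi(z)+(u-z)x(u)\quad\text{for all }z.\tag{A.2}$$

Let $Q(\alpha)=\inf\{z:\mathbb P(N\le z)\ge\alpha\}$, and let $b(\alpha)=\inf\{u:x(u)\ge\alpha\}$ for $0<\alpha\le x(1)$. Take $z=Q(x(u))$ in (A.2), or $z=0$ if $x(u)=0$. The right side becomes $\int_0^{x(u)}(u-Q(\alpha))\,d\alpha$. Since $\int_0^ux=\int_0^{x(u)}(u-b(\alpha))\,d\alpha$, we obtain
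$$\pi(u)\le\int_0^{x(u)}(b(\alpha)-Q(\alpha))\,d\alpha.$$
Put $P_\alpha=(b(\alpha)-Q(\alpha))^+$ for $\alpha\le x(1)$, and $P_\alpha=0$ otherwise. As $\alpha\le x(u)$ implies $u\ge b(\alpha)$,
$$\mathbb E\,\pi(u)\le\int_0^1P_\alpha\bar F(Q(\alpha)+P_\alpha)\,d\alpha\le\mathbb E\,r(N).\tag{A.3}$$

(b) Treat declining as the option $(0,2)$. If types $u<u'$ choose strikes $p<p'$, their incentive constraints add up to
$$\phi(u-p)+\phi(u'-p')\ge\phi(u-p')+\phi(u'-p).$$
The arguments on the left lie strictly between those on the right and have the same sum. By convexity,
$$\phi\text{ is affine on }[u-p',\,u'-p].\tag{A.4}$$

We claim that $Q(\alpha)<Q(\beta)$ implies $P_\alpha\ge P_\beta$. Otherwise there are types $u,u'$ with $x(u)\ge\alpha$, $x(u')<\beta$ and $u'-u>Q(\beta)-Q(\alpha)$. By Lemma 1(a), their strikes satisfy $u-p\ge Q(\alpha)$ and $u'-p'\le Q(\beta)$. Thus $u'-p>Q(\beta)$ and $p<p'$. So (A.4) holds with slope at least $\beta$. Since $u'-p'$ is interior to that interval, $x(u')\ge\beta$, a contradiction.

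Now choose in each set $\{\alpha:Q(\alpha)=z_i\}$ a point where the integrand of (A.3) is at least its average over that set. The corresponding prices are nonincreasing, which gives the bound. The maximum exists by upper semicontinuity. □

### Proof of Theorem 1

Let $\bar u$ be the top of the support of $F$, and let $\ell=\log\bar F$. We use the standard fact that maximizers of $(w-z)\bar F(w)$ are nondecreasing in $z\in[0,\bar u)$. It follows by adding the two optimality inequalities. Clearly (ii) implies (iii).

*(i) implies (ii).* For $w<u_M$ and $z\ge0$, we have $(w-z)\bar F(w)\le(u_M-z)\bar F(u_M)$. So for $z<\bar u$ there is a maximizer $B(z)\ge u_M$, and it is unique in that range by strict log-concavity. Put $P(z)=B(z)-z>0$. If $z<z'<\bar u$ and $P(z)<P(z')$, then $B(z)<B(z')$. Optimality and concavity give
$$-1/P(z')\le\ell'_-(B(z'))\le\ell'_+(B(z))\le-1/P(z),$$
a contradiction. Set $P(z)=0$ and $B(z)=z$ for $z\ge\bar u$. Then $P$ is nonincreasing and $B$ is nondecreasing on $[0,1]$, so both are continuous.

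Option $z$ gives type $u$ the payoff
$$\mathbb E\big[(u-P(z)-N)^+-(P(N)-P(z))^+\big]\le\mathbb E(u-B(N))^+.$$
Types $u<B(0)$ may therefore decline. For $u\ge B(0)$, let $z$ be the largest solution of $B(z)=u$. Equality then holds, so option $z$ is optimal. By Lemma 1(a), this type pays
$$D(z)+P(z)\mathbb P(N\le z)=\mathbb E\big[P(N)\mathbb 1_{\{B(N)\le u\}}\big].$$
Averaging over $u$ gives $\mathbb E\,r(N)$, which is optimal by Proposition 1(a).

*(iii) implies (i).* The function $r$ is convex and continuous, and it is positive on $[0,\bar u)$. Where it is differentiable in $(0,\bar u)$, the optimal price is unique and equals $P(z)=-r(z)/r'(z)$.

Suppose that $P(z)<P(z')$ at two such points $z<z'$. Take $T=2$, $s=0$, uniform draws and $0<\varepsilon<P(z)$. Let $\omega_1=0$ and
$$\omega_2=\begin{cases}z,&v_1\le\varepsilon,\\ z',&v_1>\varepsilon,\ v_2\le\varepsilon,\\ 1,&\text{otherwise.}\end{cases}$$
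Then $N=\omega_2$. Offer the product at $P(z)$ in period 1 and at $P(z')$ in period 2. A customer with $v_1\le\varepsilon$ buys in period 1 exactly when $u\ge z+P(z)$. A customer with $v_1>\varepsilon$ values the product at no more than $\varepsilon$ in period 1, so he waits. The revenue is $\varepsilon r(z)+\varepsilon(1-\varepsilon)r(z')$. This strictly exceeds the maximum in Proposition 1(b), contradicting (iii).

Hence $(\log r)'=-1/P$ is nonincreasing where it exists, and $r$ is log-concave. A positive function that is both convex and log-concave is continuously differentiable. So $P$ is positive, continuous and nonincreasing on $(0,\bar u)$. The map $B(z)=z+P(z)$ is continuous and nondecreasing, and it tends to $\bar u$ as $z\uparrow\bar u$. By upper semicontinuity, $u_M:=B(0+)$ maximizes $u\bar F(u)$.

Each $w\in(u_M,\bar u)$ equals $B(z_w)$ for some $z_w$, which increases with $w$. For $w-P(z_w)<w'<w$, optimality of $w$ gives
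$$0\le\ell(w')-\ell(w)\le-\log\Big(1-\frac{w-w'}{P(z_w)}\Big).$$
So $\ell$ is locally Lipschitz on $[u_M,\bar u)$. Where it is differentiable, the first-order condition gives $\ell'(w)=-1/P(z_w)$, which is nonincreasing. Thus $\ell$ is concave on $[u_M,\bar u)$. Since $\bar F$ is left-continuous and vanishes beyond $\bar u$, (i) follows. □

### Proof of Theorem 2

We first prove (a) and (b) together, and then construct the examples for (c).

Let $u_0=\inf\{v:G(v)>0\}$. If $\check u\le u_0$, then $N$ is constant and a posted price attains the bound of Proposition 1(a). So assume $\check u>u_0$, and fix a mechanism. Types $u\le u_0$ have $\pi(u)\le\phi(u)=0$.

Put $A(z)=G(z)^T$, with $A=0$ on negative arguments. Then $A(z)\le\mathbb P(N\le z)$, so a posted price $p$ collects at least $pA(u-p)$ from type $u$.

For $u\in(u_0,\check u]$, let $\mathbb E_u$ denote expectation over $v=(v_1,\dots,v_T)$ conditional on $m_T\le u$. Define
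$$\theta_u=u-m_T,\qquad R(u)=\mathbb E_u\theta_u=\frac{\phi(u)}{A(u)},\qquad w(u)=\frac{W(u)-W(0)}{A(u)}\ge0.$$
By log-concavity, $R(u)=\int_0^\infty A(u-y)/A(u)\,dy$ is nondecreasing. Hence, for $p\ge0$,
$$A(u)\,\mathbb E_u(\theta_u-p)^+=\phi(u-p)\le R(u)A(u-p).\tag{A.5}$$

The following lemma records what a higher type can obtain by imitating type $u$ with invented draws $Y$.

**Lemma A1.** *For each $u\in(u_0,\check u]$, there are functions $a:[0,u]^T\to[0,1]$ and $c:[0,u]^T\to[0,\infty)$ with the following properties.*

*(a) $w(u)=\mathbb E_u[a(v)\theta_u-c(v)]$ and $\pi(u)\le A(u)\,\mathbb E_uc(v)$.*

*(b) If $u\le u'\le\check u$ and each $Y_t\in[0,u]$ is a function of $v_1,\dots,v_t$, then $w(u')\ge\mathbb E_{u'}[a(Y)\theta_{u'}-c(Y)]$.*

*Proof:* See Appendix B.1. □

The next lemma produces the price distribution. Let $\mathcal V$ be the set of convex functions on $[0,\infty)$ that vanish at zero and have slopes in $[0,1]$. Write $\check R=R(\check u)$.

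**Lemma A2.** *There is a probability measure $\nu$ on $[0,\check R]$ with the following properties.*

*(a) $\check R-w(\check u)\le\int p\,\nu(dp)$.*

*(b) Let $u\in(u_0,\check u]$ and $R=R(u)$. Suppose that $V\in\mathcal V$ satisfies $V(R(u'))\le w(u')$ for all $u'\in[u,\check u]$. Then, for $\rho\ge R$,*
$$V(\rho)-\frac\rho Rw(u)\le\int\Big[(\rho-p)^+-\frac\rho R(R-p)^+\Big]\nu(dp).\tag{A.6}$$

*Proof:* See Appendix B.2. □

The integrand in (A.6) equals $p(\rho-R)/R$ for $p\le R$, and $(\rho-p)^+$ for $p>R$. We now bound payments in three cases. In the first two, write $R=R(u)$ and $\bar c=\mathbb E_uc(v)$.

**Types $u_0<u\le\check u$, general $G$.** Take $V(\rho)=\sup_y(a(y)\rho-c(y))^+$, which belongs to $\mathcal V$. Lemma A1(b) with constant $Y$ shows that (A.6) applies. For $\rho\le R$, convexity gives $V(\rho)\le(\rho/R)V(R)\le(\rho/R)w(u)$. Therefore, for all $\rho\ge0$,
$$V(\rho)-\frac\rho Rw(u)\le\int\frac pR(\rho-p)^+\,\nu(dp).$$
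By Lemma A1(a),
$$\mathbb E_uV(2\theta_u)\ge\mathbb E_u[2a(v)\theta_u-c(v)]=2w(u)+\bar c.$$
Setting $\rho=2\theta_u$ and taking expectations gives $\bar c\le\int(2p/R)\,\mathbb E_u(\theta_u-p/2)^+\,\nu(dp)$. By (A.5) and Lemma A1(a),
$$\pi(u)\le4\int\frac p2\,A\Big(u-\frac p2\Big)\,\nu(dp).\tag{A.7}$$

**Types $0<u\le\check u$, $G(v)=v^k$.** Here $A(u)=u^{kT}$ and $R(u)=u/(kT+1)$. Take $Y_t=(u/u')v_t$ for $v_t\le u'$. Under $\mathbb E_{u'}$, the vector $Y$ has the law that $v$ has under $\mathbb E_u$, and $\theta_{u'}=(u'/u)(u-\max_tY_t)$. So Lemma A1(b) shows that (A.6) applies to
$$V(\rho)=\Big(\frac\rho R\,\mathbb E_u[a(v)\theta_u]-\bar c\Big)^+.$$
The left side of (A.6) is at least $(\rho/R-1)\bar c$. Dividing by $\rho/R-1$ and letting $\rho\downarrow R$ gives $\bar c\le\int_{[0,R]}p\,\nu(dp)$. For $p\le R$ we have $A(u)\le CA(u-p)$. Thus
$$\pi(u)\le C\int pA(u-p)\,\nu(dp).\tag{A.8}$$

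**Types $u>\check u$.** We have $W(u)-W(\check u)=\int_0^{x(u)}\big(u-(b(\alpha)\vee\check u)\big)\,d\alpha$. Taking $z=\check u$ in (A.2) gives
$$\pi(u)\le\phi(\check u)-W(\check u)+\int_0^{x(u)}(b(\alpha)-\check u)^+\,d\alpha.\tag{A.9}$$
By Lemma A2(a), $\phi(\check u)-W(\check u)\le A(\check u)\int p\,\nu(dp)$. Let $p\le\check R$. Then $\mathbb E_{\check u}(\theta_{\check u}-p/2)^+\ge\check R/2$, so (A.5) gives $A(\check u)\le2A(\check u-p/2)$. In the power case we also have $A(\check u)\le CA(\check u-p)$. Since $A$ is nondecreasing, $\phi(\check u)-W(\check u)$ is at most the right side of (A.7), and in the power case at most that of (A.8).

The last term of (A.9), averaged over $u$, contributes at most
$$\int_0^{x(1)}(b(\alpha)-\check u)^+\bar F(b(\alpha))\,d\alpha\le r(\check u)\le\Phi^P,$$
where the last inequality holds because $N\le\check u$.

Averaged over $u$, the right sides of (A.7) and (A.8) are at most $4\Phi^P$ and $C\Phi^P$. If $s=0$, no type exceeds $\check u=1$. This proves (a) and (b).

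(c) By (b), it suffices to bound $\Phi^*/\Phi^A$ from below. Take $T=n$ and $s=1/8$. Then $\check u=1/2$ and $\phi(z)=z^{n+1}/(n+1)$ on $[0,1/2]$.

Fix $\varepsilon\in(0,1)$ and positive integers $L>J$. For $j=1,\dots,J$, put
$$d_j=\tfrac15(2L)^{j-J},\qquad I_j=[d_j,(1+\varepsilon)d_j].$$
Every point of $I_{j+1}$ is at least $L$ times every point of $I_j$. Let $\mu$ be the sum of the uniform probability measures on the $I_j$. Let $F$ be proportional to the measure $\mu(du)/\phi(u)$ plus an atom of weight $4/e$ at $3/4$. We compute revenues with this unnormalized measure, which does not affect ratios. All $o(1)$ terms refer to $n\to\infty$.

*A mechanism with rationing.* In period 0 the customer may buy outright at the price $1/4-2(3/4)^n$, or take one free ticket $j\in\{1,\dots,J\}$. With probability $q_j$, resolved at once, ticket $j$ allows him to buy at the price $p_j$ in period $n$ only. These numbers are defined by
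$$q_j=e^{-(J-j)\varepsilon},\qquad(1-p_j/d_j)^{n+1}=e^{-\varepsilon}.$$

A type $u<1/2$ loses nothing from the restriction to period $n$, because continuing is optimal until a draw exceeds $\check u$. Ticket $i$ is therefore worth $q_i\phi(u-p_i)$ to him. Let $u\in I_j$.

- Ticket $j$ is worth at least $q_je^{-\varepsilon}\phi(u)$.
- A ticket $i<j$ is worth less than $q_i\phi(u)\le q_je^{-\varepsilon}\phi(u)$.
- For $i>j$, we have $1-p_i/u\le1-Lp_i/d_i\le(1-p_i/d_i)^L$. So ticket $i$ is worth at most $e^{-\varepsilon L}\phi(u)<q_je^{-\varepsilon}\phi(u)$.

For large $n$ the outright price exceeds $\phi(u)$, so he takes ticket $j$. His payment satisfies
$$\frac{\pi(u)}{\phi(u)}=q_j\frac{(n+1)p_j}u\Big(1-\frac{p_j}u\Big)^n\ge\frac{q_j\varepsilon e^{-\varepsilon}}{1+\varepsilon}-o(1).$$

Type $3/4$ gains from a ticket only if $m_n<3/4$, so a ticket is worth at most $(3/4)^n$ to him. As $\phi(3/4)=1/4+\phi(1/2)$, he buys outright. Using $\varepsilon\sum_jq_j\ge1-e^{-\varepsilon J}$, we obtain
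$$\Phi^*\ge\frac{e^{-\varepsilon}(1-e^{-\varepsilon J})}{1+\varepsilon}+\frac1e-o(1).\tag{A.10}$$

*Option menus.* Fix any menu, and let type $u\in(0,1/2)$ choose $(D(u),p(u))$. If $p(u)\ge u$, he pays and gains nothing, and we record his choice as $(0,2)$. By (A.4) and strict convexity of $\phi$ on $[0,1/2]$, the function $p$ is nonincreasing.

Type $3/4$ can take any of these options, and $D(u)\le\phi(1/2)$. Since $\phi$ is 1-Lipschitz and $\pi+W\le\phi$,
$$\pi(3/4)\le\min\{1/4,\,p(u)\}+\phi(1/2)\quad\text{for all }u\in(0,1/2).\tag{A.11}$$

Suppose first that $p\ge n^{-1/2}$ throughout $\bigcup_jI_j$. On this set,
$$\pi(u)\le u\big((u-p(u))^+\big)^n\le(n+1)e^{-\sqrt n}\phi(u).$$
By (A.11), the total revenue is at most $1/e+o(1)$.

Otherwise (A.11) shows that type $3/4$ contributes $o(1)$. We bound the deposits and strike payments of the other types separately.

The ratio $\sigma(u)=\phi(u-p(u))/\phi(u)$ is nondecreasing and lies in $[0,1]$. Type $u\in I_j$ prefers his option to that of $u^-=u-n^{-1/2}$, so
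$$\sigma(u)\phi(u)-D(u)\ge\sigma(u^-)\phi(u)-\phi(u^-).$$
Hence $D(u)/\phi(u)\le\sigma(u)-\sigma(u^-)+e^{-\sqrt n}$. The Lebesgue integral of $\sigma(u)-\sigma(u^-)$ over $I_j$ is at most $n^{-1/2}$. So deposits contribute $o(1)$, uniformly over menus.

Put $y(u)=np(u)/u$. The expected strike payment of type $u$, divided by $\phi(u)$, is at most $(1+1/n)y(u)e^{-y(u)}$. For any points $u_j\in I_j$, we have $y(u_j)\ge Ly(u_{j+1})$. So at most one $y(u_j)$ lies in $(L^{-1/2},L^{1/2})$. Since $ye^{-y}\le\min\{1/e,y,1/y\}$,
$$\sum_jy(u_j)e^{-y(u_j)}\le\frac1e+\frac J{\sqrt L}.$$
Averaging over the $u_j$ and combining the two cases gives
$$\Phi^A\le\frac1e+\frac J{\sqrt L}+o(1).\tag{A.12}$$

In (A.10) and (A.12), let $n$, then $L$, then $J$ tend to infinity, and finally let $\varepsilon\downarrow0$. The lower bound on the ratio tends to $(1+1/e)/(1/e)=1+e$.

For $s=0$, the function $\phi$ is unchanged on $[0,1/2]$. Delete the atom and the outright offer. Then (A.10) holds without the term $1/e$, and (A.12) still holds. The limit is now $e$. □

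### Proof of Proposition 2

Here $N=v_1$. Let $L=K^2$. For $i=1,\dots,L$, put
$$u_i=\frac i{L+1},\qquad\delta_i=L^{i-L-2},\qquad\gamma_i=\eta^{L+1-i}.$$
All $o(1)$ terms refer to $\eta\downarrow0$.

Split $\{1,\dots,L\}$ into $K$ consecutive groups of size $K$. For each pair $(i,l)$ in the same group, give $G$ an atom of mass $\gamma_i/(K\delta_l)$ at $u_i-\delta_l$. This point exceeds $(i-1)/(L+1)$. Put the remaining mass at 1. Give type $u_i$ the unnormalized weight $1/\gamma_i$. Then $\phi(u_i)=(1+o(1))\gamma_i$ and $\bar F(u_i)=(1+o(1))/\gamma_i$.

Let the customer choose one of $K$ free tickets. With probability $q_j=(1-2/K)^{K-j}$, ticket $j$ allows purchase at the price $p_j$, the smallest $\delta_l$ in group $j$. For $i$ in group $j$, this ticket is worth at least
$$q_j\gamma_i\Big(1-\frac1K\sum_{h\ge0}L^{-h}\Big)\ge q_j\gamma_i\Big(1-\frac9{8K}\Big).$$
Earlier tickets are worth at most $q_j(1-2/K)(1+o(1))\gamma_i$, and later ones are worth $o(\gamma_i)$. So for small $\eta$, type $u_i$ takes ticket $j$ and pays at least $q_j\gamma_i/K$. Hence
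$$\Phi^*\ge\sum_jq_j\ge\frac K2(1-e^{-2})>0.43K.$$

Now apply Proposition 1(b). The atom at 1 contributes nothing. With price $P$, atom $(i,l)$ contributes $o(1)$ if $P>\delta_l$, and $(1+o(1))P/(K\delta_l)$ otherwise. Call the atom *matched* if $\delta_l/L<P\le\delta_l$. There are $KL$ atoms $(i,l)$, so the unmatched ones contribute at most $1+o(1)$ in total.

List the matched atoms from left to right. The index $i$ is nondecreasing along this list. The index $l$ is nonincreasing, because prices are. Thus all matched atoms belong to one group, and there are at most $2K-1$ of them. It follows that $\Phi^A\le3+o(1)$, and the ratio exceeds $K/8$ for small $\eta$. □

## B. Proof of Auxiliary Results

### B.1. Proof of Lemma A1

We first measure payments against the best that a customer can do when he does not want the product. This makes their expectations nonnegative.

Consider type 0 just after the period-$t$ draw, with public history $h$ and best alternative $m$. Write his optimal continuation value as $J_t(m)+K_t(h,m)$. Let $z_t$ be the period-$t$ payment and $h^+$ the history after the seller's move. Leaving is at least as good for him as stopping, so
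$$K_t(h,m)=\sup_{\text{messages}}\mathbb E\big[-z_t+\max\{0,H_t(h^+,m)\}\big].\tag{B.1}$$
Here $H_T=0$, and for $t<T$,
$$H_t(h^+,m)=\mathbb E\big[K_{t+1}(h^+,m\vee v_{t+1})+J_{t+1}(m\vee v_{t+1})\big]-s-J_t(m).$$

For $m\le\check u$, continuing is optimal when searching alone, so $H_t(h^+,m)=\mathbb EK_{t+1}(h^+,m\vee v_{t+1})$. By backward induction, $K_t$ and $H_t$ do not depend on $m\in[0,\check u]$. Denote these values by $K_t(h)$ and $H_t(h^+)$. Note that $K_0=W(0)$. A customer whose best alternative exceeds his valuation has the same continuation value as type 0.

Define the adjusted payment
$$\hat z_t=z_t+K_t(h)-H_t(h^+)\mathbb 1_{\{\text{the customer continues}\}}.$$
By (B.1), its expectation given $h$ and the message is nonnegative under every strategy.

Take the optimal strategy of type $u$, and let him leave whenever he would stop with the outside option. This does not lower his payoff, and it changes neither his payments nor his consumption of the product. Run this strategy on fixed draws $y\in[0,u]^T$. Let $a_t(y)$ be the probability that it consumes the product in period $t$. Let $c_t(y)\ge0$ be the expectation of $\hat z_t$, counted as zero if play has ended. Both depend only on $y_1,\dots,y_t$.

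Now let type $u'\in[u,\check u]$ follow this strategy on the draws $Y$ as long as $m_t\le u'$. Once $m_t>u'$, he plays optimally, up to an arbitrarily small error. While he is in the mechanism with $m_t\le u'$, write his continuation payoff as $J_t(m_t)+K_t(h)+X_t$. After the period-$t$ payment, consuming yields $u'$ and leaving yields $J_t(m_t)$. Continuing yields
$$J_t(m_t)+H_t(h^+)+\mathbb E\big[\mathbb 1_{\{m_{t+1}\le u'\}}X_{t+1}\big].$$
Hence, conditionally on his information after the period-$t$ draw,
$$X_t=\mathbb E\big[\mathbb 1_{\{\text{consumes}\}}(u'-J_t(m_t))-\hat z_t+\mathbb 1_{\{\text{continues},\ m_{t+1}\le u'\}}X_{t+1}\big].$$
Iterating from $t=0$ gives
$$W(u')-W(0)\ge\sum_{t=0}^T\mathbb E\Big[\mathbb 1_{\{m_t\le u'\}}\big(a_t(Y)(u'-J_t(m_t))-c_t(Y)\big)\Big].\tag{B.2}$$
Equality holds when $u'=u$ and he uses his true draws, because the strategy is then optimal.

Put $\lambda_t(z)=\mathbb E(N_t-z)^+$. For $m_t\le u'\le\check u$, equation (A.1) gives
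$$u'-J_t(m_t)=\mathbb E\big[(u'-m_T)^+\mid v_1,\dots,v_t\big]-\lambda_t(u').\tag{B.3}$$
Let $a=\sum_ta_t$. Substituting (B.3) into (B.2) and dividing by $A(u')$ yields
$$w(u')\ge\mathbb E_{u'}\Big[a(Y)\theta_{u'}-\sum_{t=0}^TG(u')^{t-T}\big(c_t(Y)+\lambda_t(u')a_t(Y)\big)\Big].$$
Define
$$c(y)=\sum_{t=0}^TG(u)^{t-T}\big(c_t(y)+\lambda_t(u)a_t(y)\big).$$
All terms are nonnegative, and both $G(\cdot)^{t-T}$ and $\lambda_t$ are nonincreasing. This proves (b). The equality case of (B.2) proves the identity in (a).

It remains to bound the payment. The process $J_t(m_t)-st$ is a supermartingale. Apply optional stopping at the period in which type $u$ stops or leaves. Consuming the product when $m_t>u$ contributes a negative amount, so
$$\pi(u)+W(u)\le\sum_{t=0}^T\mathbb E\big[\mathbb 1_{\{m_t\le u\}}a_t(v)(u-J_t(m_t))\big]\le A(u)\,\mathbb E_u[a(v)\theta_u],$$
where the last step uses (B.3). Since $W(u)\ge A(u)w(u)$, we conclude that $\pi(u)\le A(u)\,\mathbb E_uc(v)$. □

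### B.2. Proof of Lemma A2

Let $\hat V$ be the pointwise supremum of all $U\in\mathcal V$ with $U(R(u'))\le w(u')$ for every $u'\in(u_0,\check u]$. The zero function qualifies, and $\hat V$ itself has all these properties. By maximality, its slope is one beyond $\check R$. Hence
$$\hat V(\rho)=\int(\rho-p)^+\,\nu(dp)$$
for a probability measure $\nu$ on $[0,\check R]$.

(a) We have $\check R-w(\check u)\le\check R-\hat V(\check R)=\int p\,\nu(dp)$.

(b) Put $\Delta=(w(u)-\hat V(R))/R\ge0$, and define
$$U(\rho)=\begin{cases}\hat V(\rho),&\rho\le R,\\ \max\{\hat V(\rho),\,V(\rho)-\Delta\rho\},&\rho\ge R.\end{cases}$$
The two definitions agree at $R$, because $V(R)\le w(u)$. Each piece is convex, and the right slope at $R$ is at least that of $\hat V$. All slopes are at most one. So $U\in\mathcal V$.

If $R(u')\le R$, then $U(R(u'))=\hat V(R(u'))\le w(u')$. If $R(u')>R$, then $u'>u$, and the hypothesis on $V$ gives the same inequality. By maximality, $U\le\hat V$. Therefore $V(\rho)-\Delta\rho\le\hat V(\rho)$ for $\rho\ge R$, which is (A.6). □
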